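# A Short Proof of the Variance-Reduced Upper Bound for Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing with random parity constraints can certify an upper bound on the number of solutions of a Boolean formula, provided that the number of surviving solutions has controlled variance. Kuck et al. [2019] proved such a guarantee for an algorithm that averages $K$ independent repetitions per trial, assuming relative variance below $K/16$. We give a short proof of their theorem from one pointwise inequality, Markov's inequality, and a union bound. Under the same assumption, the proof shows that $\lceil \log_2(n/\Delta)\rceil$ trials per level suffice for $n$ variables and failure probability $\Delta$, which is never more than originally prescribed. A small variation replaces the constant 16 by 1, both in the assumption and in the original trial count. For $K=1$ the resulting variance condition is optimal for this algorithm.

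## 1 INTRODUCTION

Model counting asks how many assignments satisfy a Boolean formula. The problem is #P-complete [Valiant, 1979], and a successful family of approximations replaces it with satisfiability queries under random parity constraints [Gomes et al., 2006, Chakraborty et al., 2013]. Short constraints make these queries easier but the answers more variable [Ermon et al., 2014, Zhao et al., 2016, Achlioptas and Theodoropoulos, 2017, Meel and Akshay, 2020]. Kuck et al. [2019, Theorem 1] showed that averaging several repetitions before applying a solution cutoff compensates for this variability and yields valid upper bounds. Our goal is to simplify the proof of that theorem.

To see the idea, picture a rain gauge that holds one centimeter of water and is emptied every evening. If the gauge is less than half full on average, we announce that the mean daily rainfall $\mu$ is at most two centimeters. Why is this announcement unlikely when $\mu>2$ and the days are independent with small variance? One answer labels each day "full" or "not full", bounds the probability of the second label, and then analyzes a majority vote. A more direct answer looks at the empty fraction of the gauge. On a day with rainfall $X$, this fraction is at most $(1-X/\mu)^2$. The expectation of that square is the relative variance, which is exactly the quantity we assumed to be small.

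The proof of Kuck et al., the only published one we know, takes the first route. It follows the median-of-means pattern [Jerrum et al., 1986; see Huber, 2014, Section 2.1], using Cantelli's inequality for each trial and Hoeffding's inequality for the vote. We take the second route, which needs neither inequality and no vote.

The ingredients are classical. Bounding a capped variable by a quadratic goes back to the inventory problem of Scarf [1958]. Bounding an exponential by its chord and applying Markov's inequality to a product is the method of Hoeffding [1963]. Exponential moments of capped or softly truncated variables are controlled through two moments by Pinelis [2011] and Catoni [2012]. In model counting, Achlioptas and Theodoropoulos [2017, Lemma 2] also work directly with capped counts, summing Chebyshev bounds for a cap above the mean, and Kuck et al. point to Achlioptas et al. [2018] for a related upper bound. Our contribution is to observe that a single square fits the stopping rule of Kuck et al. and reduces its analysis to a few lines.

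## 2 BACKGROUND

**Counting with Parity Constraints.** Let $S\subseteq\mathbb F_2^n$ be the solution set of a formula. For $1\le m\le n$, draw a matrix $A\in\mathbb F_2^{m\times n}$ from a distribution $\mathcal A^m$, draw $b\in\mathbb F_2^m$ uniformly and independently, and write
$$S(h^m)=\{x\in S: Ax=b\}.$$
Whatever $A$ is, each solution survives with probability $2^{-m}$. Hence
$$\mu_m:=\mathbf E\,|S(h^m)|=|S|/2^m .$$
We call $m$ the *level*, and let $\sigma_m^2$ be an upper bound on $\mathrm{Var}\,|S(h^m)|$.

**The Upper Bounding Algorithm.** Algorithm 1 is Algorithm 4 of Kuck et al., with the numbers of trials treated as inputs. Their choice is
$$T_m=\left\lceil 2\left(\frac{1+16v_m}{1-16v_m}\right)^{2}\ln\frac n\Delta\right\rceil,
\qquad\text{where } v_m=\frac{\sigma_m^2}{K\mu_m^2}. \tag{1}$$

---

**Algorithm 1** Upper Bound with Repetitions [Kuck et al., 2019]

**Inputs:** cutoff $s$, number of repetitions $K$, distributions $\mathcal A^m$, positive integers $T_m$, a SAT oracle

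```
 1: m = 1
 2: while m ≤ n do
 3:    for t = 1, ..., T_m do
 4:       for k = 1, ..., K do
 5:          Draw a fresh A from 𝒜^m and a fresh uniform b
 6:          w_k = min{ sK, |{x in S : Ax = b}| }      // SAT oracle
 7:       w^t = min{ s, (w_1 + ... + w_K)/K }
 8:    if w^1 + ... + w^(T_m) < s T_m / 2 then break
 9:    m = m + 1
10: Output "|S| ≤ s 2^(m+1)"
```

---

At a fixed level, let $X_t$ be the average of the $K$ *uncapped* counts in trial $t$. The cap on line 6 does not affect $w^t$: if any count reaches $sK$, then $w^t=s$ with or without it. Therefore
$$u_t:=\frac{w^t}{s}=\min\Big\{1,\frac{X_t}{s}\Big\},\qquad \mathbf E X_t=\mu_m,\qquad \mathrm{Var}\,X_t\le\frac{\sigma_m^2}{K}. \tag{2}$$
The $X_t$ are independent and nonnegative, and the loop breaks when $\sum_t u_t<T_m/2$. All probabilities concerning a level are conditional on reaching it.

We make two contributions:

1. We give a short proof of the upper bound theorem, which also permits fewer trials (Section 3).
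2. We use the same method to weaken the variance assumption and to recover the lower bound guarantees of Kuck et al. (Section 4).

## 3 UPPER BOUNDS VIA A SINGLE SQUARE

**Charging the Shortfall to the Variance.** Breaking at level $m$ is a mistake precisely when $\mu_m>2s$. At such a level the shortfall $1-u_t$ is at most $(1-X_t/\mu_m)^2$, as in the rain gauge. Together with convexity, this gives
$$16^{-u_t}\le\frac1{16}+\Big(1-\frac{X_t}{\mu_m}\Big)^2 .$$
If $\sigma_m^2<K\mu_m^2/16$, the right side has mean at most $1/8$. A break requires the numbers $16^{-u_t}$ to have geometric mean above $1/4$. Each trial therefore halves our bound on the probability of a mistake.

**Theorem 1.** *Let $s\ge1$, let $K\ge1$ be an integer, and let $\Delta\in(0,1)$. Suppose that for every $1\le m\le n$,*
$$\mathrm{Var}\,|S(h^m)|\le\sigma_m^2<K\mu_m^2/16\qquad\text{and}\qquad T_m\ge\log_2(n/\Delta).$$
*Then Algorithm 1 outputs a true bound with probability at least $1-\Delta$.* (Proof in Appendix 7.1.)

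The choice (1) satisfies $T_m\ge2\ln(n/\Delta)\ge\log_2(n/\Delta)$, so Theorem 1 contains Theorem 1 of Kuck et al. in full.

## 4 LARGER VARIANCE AND ADAPTIVE MATRICES

The results of this section are not needed for Theorem 1.

**Removing the Constant 16.** We centered the square at $\mu_m$ and used the base 16 to keep the arithmetic simple. Letting both depend on the variance gives the following statement.

**Theorem 2.** *Let $s,K,\Delta$ be as in Theorem 1. Suppose that for every $1\le m\le n$,*
$$\mathrm{Var}\,|S(h^m)|\le\sigma_m^2<K\mu_m^2\qquad\text{and}\qquad T_m\ge2\left(\frac{1+v_m}{1-v_m}\right)^2\ln\frac n\Delta,$$
*where $v_m=\sigma_m^2/(K\mu_m^2)$. Then Algorithm 1 outputs a true bound with probability at least $1-\Delta$.* (Proof in Appendix 7.2.)

**Remark 1.** For $K=1$, the variance condition cannot be relaxed even to $\sigma_m^2\le\mu_m^2$, however many trials are used. Take $S=\mathbb F_2^3$ and $s=1$. Use the zero matrix at level 1 and full-rank matrices at levels 2 and 3, where the variance is then zero. At level 1 the count is 0 or 8 with equal probability, so its variance is $16=\mu_1^2$ and the $u_t$ are fair bits. The tie $\sum_tu_t=T_1/2$ has probability at most $1/2$, as one sees by conditioning on all bits but one. By symmetry, the algorithm breaks at level 1 and falsely reports "$|S|\le4$" with probability at least $1/4$.

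**Lower Bounds.** Kuck et al. obtain lower bounds from the same loop, choosing each matrix with the help of solutions found earlier. The trials may then be dependent. A product can still be bounded one factor at a time, which recovers their Propositions 1 and 2.

**Proposition 1.** *Let $s,K,\Delta$ be as in Theorem 1. Run Algorithm 1 with $T_m=T\ge8\ln(1/\Delta)$, and replace its output by "$|S|\ge s\lfloor2^{m-3}\rfloor$". Each matrix may depend arbitrarily on the past, provided that each $b$ is uniform and independent of its matrix and of the past. With no variance assumption, the output is true with probability at least $1-\Delta$.* (Proof in Appendix 7.3.)

## 5 COMPARISON

**Steps in the Proof.** The original proof locates $|S|/s$ between consecutive powers of two, applies Cantelli's inequality, and replaces the trials by indicators of the events $X_t\ge s$. It then applies Hoeffding's inequality and reduces the resulting exponent to the expression in (1). That route can be shortened by using Chebyshev's inequality and counting subsets of trials. The shortened version still needs a tail estimate, a majority argument, and a comparison of its bound $(16v_m)^{T_m/2}$ with (1). In Appendix 7.1 the variance assumption enters directly as an expectation, and the numerical work is $\frac1{16}+\frac1{16}=\frac18$.

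Passing to indicators also loses information. Suppose that $X_t$ equals $0.9s$ with probability $0.6$ and $4s$ otherwise. Its mean exceeds $2s$, and its relative variance is about $1/2$, within the range of Theorem 2. Most trials fall short of $s$, so the majority argument fails. Yet $u_t\ge0.9$ always, and the algorithm never breaks at this level.

**Number of Trials.** For $n=1000$ and $\Delta=0.05$, formula (1) prescribes 179 trials when $v_m=1/32$ and 1,605 when $v_m=1/20$. It diverges as $v_m$ approaches $1/16$. By Theorem 1, 15 trials suffice for every $v_m<1/16$.

## 6 CONCLUSIONS

At any level where stopping would be wrong, the shortfall of a trial is at most its squared relative deviation. This observation gives a short proof of the upper bound theorem of Kuck et al., with a trial count that does not depend on the variance as long as the relative variance is below $K/16$. With a variance-dependent trial count, the argument extends to relative variance below $K$. That threshold is optimal for $K=1$. We have not determined the optimal threshold for larger $K$.

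## 7 Appendix

### 7.1 Proof of Theorem 1

*Proof.* If the loop never breaks, the output is true because $|S|\le2^n$. A false output therefore requires a break at one of the at most $n$ levels with $\mu_m>2s$. Fix such a level and drop the subscript $m$.

Since $X_t\ge0$, the square $(1-X_t/\mu)^2$ is at least $1-2X_t/\mu\ge1-X_t/s$. It is also nonnegative, so it is at least $1-u_t$. By convexity of $u\mapsto16^{-u}$ on $[0,1]$,
$$16^{-u_t}\le\frac{u_t}{16}+(1-u_t)\le\frac1{16}+\Big(1-\frac{X_t}{\mu}\Big)^2 .$$
By (2), the right side has expectation at most $\frac1{16}+\frac{\sigma^2}{K\mu^2}\le\frac18$. Markov's inequality and independence give
$$\Pr\Big[\sum_{t=1}^Tu_t<\frac T2\Big]=\Pr\Big[\prod_{t=1}^T16^{-u_t}>4^{-T}\Big]\le4^T\,8^{-T}=2^{-T}\le\frac\Delta n .$$
A union bound over the levels completes the proof. $\square$

### 7.2 Proof of Theorem 2

*Proof.* As above, it suffices to bound by $\Delta/n$ the probability of breaking at a level with $\mu>2s$. If $v=0$, then $X_t=\mu$ almost surely and no break occurs. Assume $0<v<1$, and put $Y_t=X_t/((1+v)\mu)$.

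Since $2Y_t\le X_t/s$, we again have $1-u_t\le(1-Y_t)^2$. Using $\mathbf EX_t^2\le(1+v)\mu^2$, we obtain a case of the bound of Scarf [1958]:
$$\mathbf E[1-u_t]\le1-\frac2{1+v}+\frac1{1+v}=\frac v{1+v}.$$
Convexity gives $v^{u_t}\le v+(1-v)(1-u_t)$, so $\mathbf E\,v^{u_t}\le2v/(1+v)$. A break means that $\prod_tv^{u_t}>v^{T/2}$. By Markov's inequality and independence, its probability is at most
$$\left(\frac{2\sqrt v}{1+v}\right)^{T}=\left(1-\Big(\frac{1-v}{1+v}\Big)^2\right)^{T/2}\le\exp\left(-\frac T2\Big(\frac{1-v}{1+v}\Big)^2\right)\le\frac\Delta n .\qquad\square$$

### 7.3 Proof of Proposition 1

*Proof.* Let $i$ be the least positive integer with $|S|<s\lfloor2^{i-2}\rfloor$, so that $\mu_i<s/4$. The output is false only if the final value of $m$ exceeds $i$. This requires that $i\le n$ and that the algorithm reach level $i$ and observe $\sum_tu_t\ge T/2$ there.

Each $b$ is fresh and uniform, so every uncapped count at level $i$ has conditional mean $\mu_i$ given its matrix and the past. Given everything before trial $t$, the variable $u_t\le X_t/s$ therefore has mean at most $1/4$. By convexity $3^{u_t}\le1+2u_t$, so $3^{u_t}$ has conditional mean at most $3/2$. Conditioning successively gives $\mathbf E\prod_t3^{u_t}\le(3/2)^T$, and Markov's inequality yields
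$$\Pr\Big[\sum_{t=1}^Tu_t\ge\frac T2\Big]\le3^{-T/2}\Big(\frac32\Big)^T=\Big(\frac34\Big)^{T/2}\le e^{-T/8}\le\Delta.\qquad\square$$
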